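# On the error probability of the uncertainty-penalized Bayesian information criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The uncertainty-penalized Bayesian information criterion (UBIC) selects a partial differential equation (PDE) from a list of regression models. Thanasutives and Fukui rewrote it as the BIC of overparameterized models and inferred that the two criteria share their asymptotics. We determine the asymptotics directly and find that they differ. In Gaussian regression we obtain the exact leading term of the UBIC's error probability, which is smaller than the BIC's by a power of the sample size. We also find sharp limits on the uncertainty weight and the library size. For weak-form data from noisy Burgers, Korteweg–de Vries and Kuramoto–Sivashinsky solutions, we prove that the BIC fails with probability tending to one, whereas the adaptively tuned UBIC succeeds with high probability.

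**Keywords:** information criteria · equation discovery · selection consistency · error exponents

## 1 Definitions

Let $y\in\mathbb R^N$ contain samples of a time derivative, or of its weak form, and let $\Phi=(\phi_1,\dots,\phi_q)$ be the candidate library. For a set $S$ of linearly independent columns, let $P_S$ be the projection onto their span and $\hat\xi_S=\Phi_S^+y$ the least-squares estimate. Put

$$R_S=\|y-P_Sy\|^2,\qquad \hat\sigma_S^2=R_S/N,\qquad b_S=\|\hat\xi_S\|_1,\qquad A_S=\sum_{j\in S}\sqrt{[(\Phi_S^\top\Phi_S)^{-1}]_{jj}}.$$

The *potential models* are $S_1,\dots,S_K$, where $S_s$ minimizes $R_S$ over sets of size $s$. The BIC [1] and the UBIC [2] are

$$\mathrm{BIC}(S)=N\log(2\pi\hat\sigma_S^2)+|S|\log N,\qquad \mathrm{UBIC}_\lambda(S)=\mathrm{BIC}(S)+\lambda\,\mathrm U_S\log N. \tag{1}$$

We take the uncertainty from the preprint version of [2]:

$$\mathrm U_S=\frac{\mathrm{CV}_S}{\min_s\mathrm{CV}_{S_s}},\qquad \mathrm{CV}_S=\frac1{b_S}\sum_{j\in S}\sqrt{(V_S)_{jj}},\qquad V_S=\hat\sigma_S^2\big(\alpha\hat\sigma_S^2I+\Phi_S^\top\Phi_S\big)^{-1}. \tag{2}$$

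The prior precision $\alpha\ge0$ is fixed; [2] uses $\alpha=1$. Let $\hat S_\lambda$ be the potential model minimizing $\mathrm{UBIC}_\lambda$, with ties broken arbitrarily. The weight $\lambda=0$ gives the BIC, and $\lambda=1$ gives the criterion studied by Thanasutives and Fukui [3].

After rounding $\mathrm U_S$, the argument of [3] adds $\mathrm U_S$ redundant columns to each model, which turns the UBIC into a BIC. This identity cannot by itself transfer consistency. It also holds if one assigns uncertainty $2$ to the true model and $1$ to all others. In that case a spurious term costs nothing, and the true model is almost surely rejected. A proof must therefore use (2).

Consistency of the BIC and related criteria is classical [4, 5], and has been extended to large libraries [6, 7] and vanishing noise [8]. From these works we borrow the split into underfitted and overfitted models and the union bound over the latter. The new difficulty is that (2) is random, depends on the same residuals as the likelihood, and couples all the potential models. We know of no earlier error rate or recovery guarantee for it.

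## 2 Main proof (Separating the BIC and UBIC)

Let $\xi^*$ be the true coefficient vector, with support $S^*$ of size $k$, where $1\le k<K\le q$. A subscript $*$ refers to $S^*$. For $T\supsetneq S^*$ define

$$m_T=|T|-k,\qquad a_T=A_T/A_*,\qquad X_T=\tfrac12\log(R_*/R_T).$$

A subscript $j\notin S^*$ abbreviates $T=S^*\cup\{j\}$, and $w_j$ is the unit vector along $(I-P_*)\phi_j$.

In this section $k$, $K$ and $c_0,\varepsilon\in(0,1)$ are fixed, while $q,\Phi,\xi^*,\sigma,\lambda$ may depend on $N\to\infty$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K,c_0,\varepsilon,\alpha$.

**Assumption A.** We have $y=\mu+\sigma z$, where $\mu=\Phi\xi^*$, $\Phi$ is deterministic, $z\sim\mathcal N(0,I_N)$ and $0<\sigma\le1/c_0$. The nonzero $|\xi_j^*|$ lie in $[c_0,1/c_0]$, as do the eigenvalues of $\Phi_S^\top\Phi_S/N$ for $|S|\le2K$. Finally, $\log q=o(N)$.

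Put $\bar\sigma_S^2=\sigma^2+\|\mu-P_S\mu\|^2/N$ and $\bar b_S=\|\Phi_S^+\mu\|_1$. Assumption A gives $A_S\asymp N^{-1/2}$, and $\bar\sigma_S^2\ge\sigma^2+c_0^3$ whenever $|S|\le K$ and $S\not\supseteq S^*$. For $|S|<k$, the deterministic counterpart of $\mathrm{CV}_*/\mathrm{CV}_S$ is

$$r_S=\frac{\sigma A_*\bar b_S}{\bar\sigma_SA_S\bar b_*}\le C\sigma.$$

Call $S$ *near-optimal* if $\bar\sigma_S$ is within $c_0$ of its minimum over sets of the same size. The next assumption excludes ties.

**Assumption B.** For each $s<k$, either every near-optimal set of size $s$ has $r_S\le1-c_0$, or there is just one such set and it has $r_S\ge1+c_0$. In the second case we call that set a *rival*.

Since $r_S\le C\sigma$, there is a constant $\sigma_0>0$ such that Assumption B holds automatically, with no rivals, when $\sigma\le\sigma_0$. Define

$$\bar U=\max_{S\text{ rival}}r_S,\qquad \Lambda=\min_{S\text{ rival}}\frac{N\log(\bar\sigma_S^2/\sigma^2)}{\bar U(1-1/r_S)\log N}, \tag{3}$$

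with $\bar U=1$ and $\Lambda=\infty$ if there are no rivals. In all cases $1\le\bar U\le C$ and $\Lambda\ge cN/\log N$.

We aim to show that the UBIC overfits essentially when $X_T$ exceeds the deterministic number $x_T$ solving

$$2Nx_T=\big[m_T+\lambda\bar U(a_Te^{-x_T}-1)\big]\log N\qquad(|T|\le K). \tag{4}$$

Write $x_{\min}=\min_jx_j$. We begin with the geometry of the uncertainty.

**Lemma 1.** *Let $S\subseteq T$, and let $\Phi_T^\top\Phi_T$ have smallest eigenvalue $\nu_T>0$. Then*

$$A_T\ge A_S+\sum_{j\in T\setminus S}\frac1{\|\phi_j\|},\qquad \|\Phi_T^+v\|_1\le A_T\|P_Tv\|\quad\text{for all }v.$$

*Moreover, $\mathrm{CV}_T=\theta_T\hat\sigma_TA_T/b_T$ with $(1+\alpha\hat\sigma_T^2/\nu_T)^{-1/2}\le\theta_T\le1$.*

*Proof.* The $j$th summand of $A_T$ is the reciprocal of the distance from $\phi_j$ to the span of the other columns of $T$. This distance is at most $\|\phi_j\|$ and cannot increase when columns are added, which gives the first inequality. The same summand is the norm of row $j$ of $\Phi_T^+=\Phi_T^+P_T$, so Cauchy–Schwarz gives the second. For the last claim, put $G=\Phi_T^\top\Phi_T$ and invert $G\preceq G+\alpha\hat\sigma_T^2I\preceq(1+\alpha\hat\sigma_T^2/\nu_T)G$. ∎

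Under Assumption A it follows that $1+c\le a_T\le C$, and that $a_T\ge a_j+c$ when $j\in T\setminus S^*$ and $m_T\ge2$.

**Lemma 2.** *Put $W=\lambda\bar U\log N$. For large $N$, the following hold uniformly in $\lambda\ge0$.*

*(a) Equation (4) has a unique root. It satisfies $\frac{m_T\log N}{2N}\le x_T<\log a_T$, with the first inequality strict if $\lambda>0$. Also $x_T\asymp\frac{\log N+W}{N+W}$.*

*(b) For small $\eta$, multiplying $a_T$ and $\bar U$ by factors $1+O(\eta)$ multiplies the root by $1+O(\eta)$. Part (a) remains valid for the perturbed equation.*

*(c) If $m_T\ge2$, then $x_T\ge(1+c)x_{\min}$.*

*Proof.* The function $F_T(x)=2Nx-m_T\log N-W(a_Te^{-x}-1)$ is increasing, negative at $0$ and positive at $\log a_T$. This gives a unique root, at which $a_Te^{-x}>1$, and hence both inequalities. Rewrite (4) as

$$f(x):=2Nx+Wa_T(1-e^{-x})=m_T\log N+W(a_T-1).$$

On $(0,C]$ we have $f(x)\asymp(N+W)x$, which completes (a).

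Since $a_T-1\ge c$, the perturbation in (b) changes each side by a factor $1+O(\eta)$. On $(0,C]$ we have $xf'(x)/f(x)\ge e^{-C}$, so the logarithm of the root moves by $O(\eta)$. The proof of (a) is unaffected.

For (c), take $j\in T\setminus S^*$. Then

$$F_T(x_j)=-(m_T-1)\log N-W(a_T-a_j)e^{-x_j}\le-c(\log N+W).$$

Since $F_T'\le C(N+W)$ on $[0,\infty)$, part (a) gives $x_T-x_j\ge cx_j$. ∎

We use two facts about a $1$-Lipschitz function $f$ of a standard Gaussian vector [9]: $\Pr(f-\mathbb Ef\ge t)\le e^{-t^2/2}$ for $t\ge0$, and $\operatorname{Var}f\le1$. Below, "larger" and "smaller" models are potential models of size above and below $k$.

**Lemma 3.** *There is $\eta_0>0$ such that the following holds for large $N$. Let $L\ge\log q$ and $\eta=\sigma\sqrt{L/N}\le\eta_0$. On an event of probability at least $1-e^{-L}$, we have $S_k=S^*$ and every larger model contains $S^*$. On the same event, for every $\lambda\ge0$, there are perturbed roots $x_T'=(1+O(\eta))x_T$, as in Lemma 2(b), such that:*

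*(a) if $\lambda\le(1-\varepsilon)\Lambda$ and $X_T<x_T'$ for every larger model $T$, then $\hat S_\lambda=S^*$;*

*(b) if $\lambda\ge(1+\varepsilon)\Lambda$, or if $X_T>x_T'$ for some larger model $T$, then $\hat S_\lambda\ne S^*$.*

*Proof.* By Gaussian concentration and a union bound, with probability at least $1-e^{-L}$,

$$\big|\|z\|-\sqrt N\big|\le C\sqrt L,\qquad \|P_Sz\|\le C\sqrt L\quad\text{for all }|S|\le2K.$$

Work on this event. For $|S|\le K$ and $P'=P_{S\cup S^*}$,

$$(I-P_S)y=(I-P_S)\mu+\sigma(I-P')z+\sigma(P'-P_S)z.$$

The first two terms are orthogonal and the third has norm $O(\eta\sqrt N)$. Hence $\hat\sigma_S=\bar\sigma_S+O(\eta)$. For small $\eta_0$, it follows that $S_s\supseteq S^*$ for $s\ge k$, and that $S_s$ is near-optimal for $s<k$.

Lemma 1 gives $b_S=\bar b_S+O(\eta)$ and $\theta_S=1+O(\hat\sigma_S^2/N)$. Also $\sigma/N=O(\eta)$, and $\bar b_T=\|\xi^*\|_1$ for $T\supseteq S^*$. Therefore

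$$\frac{\mathrm{CV}_*}{\mathrm{CV}_S}=r_S+O(\eta)\quad(|S|<k),\qquad \frac{\mathrm{CV}_T}{\mathrm{CV}_*}=a_T'e^{-X_T}\quad(T\supsetneq S^*), \tag{5}$$

where $a_T'=(1+O(\eta))a_T$. Put $U^\circ=\max_{s\le k}\mathrm{CV}_*/\mathrm{CV}_{S_s}$. By (5) and Assumption B, $U^\circ=(1+O(\eta))\bar U$. We always have $\mathrm U_*\ge U^\circ$, with equality unless some larger model has $\mathrm{CV}_T<\mathrm{CV}_*$.

For a smaller model $S$, the difference $\mathrm{UBIC}_\lambda(S)-\mathrm{UBIC}_\lambda(S^*)$ equals

$$N\log\frac{\hat\sigma_S^2}{\hat\sigma_*^2}-(k-|S|)\log N-\lambda\mathrm U_*\Big(1-\frac{\mathrm{CV}_S}{\mathrm{CV}_*}\Big)\log N. \tag{6}$$

The first two terms sum to at least $cN$. If $S$ is not a rival, then $\mathrm{CV}_S>\mathrm{CV}_*$, so (6) is positive for every $\lambda$.

If $S$ is a rival, then $\sigma\ge c$. The first two terms then sum to $(1+O(\eta)+o(1))N\log(\bar\sigma_S^2/\sigma^2)$, and the last bracket is $(1+O(\eta))(1-1/r_S)$. Thus (6) is positive if $\lambda\le(1-\varepsilon)\Lambda$ and $\mathrm U_*=U^\circ$. If $\lambda\ge(1+\varepsilon)\Lambda$, it is negative for the rival attaining $\Lambda$. This proves the first case of (b).

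For a larger model $T$, the difference equals

$$-2NX_T+m_T\log N+\lambda\mathrm U_*(a_T'e^{-X_T}-1)\log N. \tag{7}$$

Let $x_T'$ solve (4) with $(a_T',U^\circ)$ in place of $(a_T,\bar U)$. If $X_T<x_T'$ for all larger models, then $X_T<\log a_T'$, so $\mathrm U_*=U^\circ$ and (7) is positive. Together with the analysis of (6), this proves (a).

Finally, suppose that $X_T>x_T'$ for some larger model. If $\mathrm U_*=U^\circ$, then (7) is negative. Otherwise some larger model $T'$ has $\mathrm{CV}_{T'}<\mathrm{CV}_*$. Then $X_{T'}>\log a'_{T'}\ge c$, and (7) is negative for $T'$. ∎

**Lemma 4.** *Let $T\supsetneq S^*$, $|T|\le2K$ and $m=m_T$. If $x\le C$ and $Nx\to\infty$, then*

$$\Pr(X_T>x)\sim\frac{\big(N(1-e^{-2x})/2\big)^{m/2-1}}{\Gamma(m/2)}\,e^{-(N-k-m)x}=e^{-(1+o(1))Nx}.$$

*Proof.* Put $d=N-k-m$. The ratio $R_T/R_*$ has the $\mathrm{Beta}(d/2,m/2)$ law, so $X_T$ has density $2e^{-dx}(1-e^{-2x})^{m/2-1}/B(d/2,m/2)$. Here $1/B(d/2,m/2)\sim(N/2)^{m/2}/\Gamma(m/2)$. By concavity,

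$$1\le\frac{1-e^{-2(x+t)}}{1-e^{-2x}}\le1+\frac tx\qquad(t\ge0).$$

Integrate the density at $x+t$, substitute $t=v/d$, and apply dominated convergence. ∎

These lemmas yield the main result.

**Theorem 1.** *Suppose that Assumptions A and B hold.*

**(i) Dominance and critical weight.** *For large $N$, outside one event of probability at most $e^{-cN}$:*

- *if the BIC selects $S^*$, then $\hat S_\lambda=S^*$ for every $0<\lambda\le(1-\varepsilon)\Lambda$;*
- *$\hat S_\lambda\ne S^*$ for every $\lambda\ge(1+\varepsilon)\Lambda$;*
- *if there are no rivals, $S^*$ is the unique potential model of least uncertainty.*

**(ii) Error probability.** *Let $q$ be fixed and $\lambda$ deterministic. If $\sigma^2x_{\min}\to0$, then $\log\Pr(\hat S_\lambda\ne S^*)\sim-Nx_{\min}$. If $\sigma^2N^2x_{\min}^3\to0$, then*

$$\Pr(\hat S_\lambda\ne S^*)\sim\sum_{j\notin S^*}\sqrt{\frac{2}{\pi N(1-e^{-2x_j})}}\;e^{-(N-k-1)x_j}. \tag{8}$$

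**(iii) Library size.** *Let $\lambda\le(1-\varepsilon)\Lambda$ be deterministic. If $\log q\le(1-\varepsilon)N\min_T(x_T/m_T)$, then $\Pr(\hat S_\lambda=S^*)\to1$. If $\max_{i\ne j}|w_i^\top w_j|\to0$ and $\log q\ge(1+\varepsilon)N\max_jx_j$, then $\Pr(\hat S_\lambda=S^*)\to0$.*

By Lemma 2(a), the first condition in (ii) holds whenever $\lambda\log N=o(N)$, and for arbitrary weights when $\sigma\to0$. The second holds whenever $\lambda\log N=o(N^{1/3})$.

*Proof.* (i) Apply Lemma 3 with $L=cN$ and $c$ small. If the BIC selects $S^*$ and $\lambda>0$, then $X_T\le m_T\log N/(2N)<x_T'$ for every larger model. So Lemma 3(a) gives the first assertion, and Lemma 3(b) gives the second.

If there are no rivals, (5) shows that $\mathrm{CV}_S\le\mathrm{CV}_*$ can hold for another potential model only if it is larger and $X_S\ge c$. By Lemma 4 and a union bound, this has probability at most $q^Ke^{-cN/2}$. That is exponentially small because $\log q=o(N)$.

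(ii) Since $Nx_{\min}\ge\frac12\log N$, the second condition implies the first. Take $L=2Nx_{\min}$, so that $\eta=\sigma\sqrt{2x_{\min}}\to0$. Along any subsequence with a rival we have $\sigma\ge c$, hence $x_{\min}\to0$ and $\lambda\log N=o(N)$. Thus $\lambda\le(1-\varepsilon)\Lambda$ for large $N$.

By Lemmas 2(c), 3(a) and 4,

$$\Pr(\hat S_\lambda\ne S^*)\le\sum_j\Pr\big(X_j\ge(1-C\eta)x_j\big)+e^{-(1+c)Nx_{\min}}. \tag{9}$$

For a matching lower bound, we first show that two spurious terms rarely compete. The Gram matrix of $(I-P_*)\phi_i$ and $(I-P_*)\phi_j$ is a Schur complement with eigenvalues in $[c_0N,N/c_0]$. Hence $|w_i^\top w_j|\le1-c$.

Let $v$ be the unit vector along $(I-P_*)z$, and let $T=S^*\cup\{i,j\}$. Then $1-e^{-2X_j}=(w_j^\top v)^2$ and

$$(w_i^\top v)^2+(w_j^\top v)^2\le(2-c)\|(P_T-P_*)v\|^2=(2-c)(1-e^{-2X_T}).$$

So $X_i,X_j>x_{\min}$ implies

$$1-e^{-2X_T}>(1+c)(1-e^{-2x_{\min}})\ge1-e^{-2(1+c)x_{\min}}.$$

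By Lemma 4, this has probability at most $e^{-(1+c/2)Nx_{\min}}$.

Now consider the disjoint events

$$\{X_j>(1+C\eta)x_j,\ X_i\le x_{\min}\text{ for all }i\ne j\},\qquad j\notin S^*.$$

On the $j$th of them, intersected with the event of Lemma 3, we have $S_{k+1}=S^*\cup\{j\}$ and the UBIC errs. Hence

$$\Pr(\hat S_\lambda\ne S^*)\ge\sum_j\Pr\big(X_j>(1+C\eta)x_j\big)-e^{-(1+c)Nx_{\min}}. \tag{10}$$

By Lemma 4, the sums in (9) and (10) are $e^{-(1+o(1))Nx_{\min}}$, and the remainders are negligible. This proves the first claim. Under the second condition, $\eta Nx_j\asymp\sigma Nx_{\min}^{3/2}\to0$. The factors $1\pm C\eta$ then do not affect the leading term, which is (8).

(iii) Take $L=\log q+\log N$, so that $\eta\to0$. Put $x_-=\min_T(x_T/m_T)$, which is at least $\log N/(2N)$. Under the first hypothesis, Lemmas 3(a) and 4 bound the error probability by

$$e^{-L}+\sum_{m=1}^{K-k}q^me^{-(1-o(1))mNx_-}\to0.$$

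Under the second hypothesis $q\to\infty$. Put $\delta=\max_{i\ne j}|w_i^\top w_j|$. Slepian's inequality [10] says that raising the correlations of standard Gaussian variables makes their maximum stochastically smaller. Thus, for independent standard Gaussians $Z_j$, the variable $\max_jw_j^\top z$ stochastically dominates

$$\sqrt\delta\,Z_0+\sqrt{1-\delta}\,\max_{j\notin S^*}Z_j=(1+o_P(1))\sqrt{2\log q}.$$

Since $2X_j\ge(w_j^\top z)^2/\|z\|^2$, we obtain $N\max_jX_j\ge(1-o_P(1))\log q$. The model $S_{k+1}$ attains this maximum, so Lemma 3(b) applies. ∎

For fixed $\lambda$, Equation (4) gives $2Nx_T=[m_T+\lambda\bar U(a_T-1)]\log N+o(1)$. Formula (8) becomes

$$\Pr(\hat S_\lambda\ne S^*)\sim\sum_{j\notin S^*}\sqrt{\frac2{\pi\gamma_j\log N}}\;N^{-\gamma_j/2},\qquad\gamma_j=1+\lambda\bar U(a_j-1). \tag{11}$$

The BIC has $\gamma_j=1$, while the criterion of [3] has $\gamma_j\ge1+c$. That criterion is therefore consistent, as [3] asserted, and it also beats the BIC by a power of $N$.

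For example, let $\sigma\le\sigma_0$, let all columns have norm $\sqrt N$, and let each true column be orthogonal to all the others. Then $\gamma_j=1+\lambda/k$ and $a_T\ge1+m_T/k$. If the largest correlation between spurious columns tends to zero, the two bounds in (iii) coincide asymptotically. The critical library size is then $N^{(1+\lambda/k)/2+o(1)}$, beyond the $\sqrt N$ barrier for the BIC noted in [6].

Part (i) covers data-dependent weights. It also proves, for $\sigma\le\sigma_0$, the empirical observation of [2, 3] that the true equation has the least uncertainty. In that range no weight is too large. By contrast, a penalty proportional to $|S|$ selects a one-term model once its weight is large enough.

## 3 Necessity of a large uncertainty weight for identifying equations from noisy states

When the state itself is noisy, the library is noisy too, and overlapping weak-form integrals give dependent errors. The BIC is observed to overfit in this setting [2], and Chung, Zacharia and Guan [11] argue by scaling and experiment for penalties of order $N$. This raises a question: *which uncertainty weights provably identify the equation, and does the published tuning rule find one?*

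We need only two features of that rule, which is Algorithm 1 in the preprint of [2].

1. It starts at $\lambda_{\max}=\max_s\{-\mathrm{BIC}(S_s)/(\mathrm U_{S_s}\log N)\}$ and then tries smaller weights.
2. It stops and keeps the current model $S$ if the next weight proposes a model $T$ with $|T|>|S|$ and $|\mathrm{BIC}(T)-\mathrm{BIC}(S)|<\tau_0(|T|-|S|)\,|\mathrm{BIC}(S)|$. Here $\tau_0>0$ is fixed.

Call its output $\hat S_{\rm tuned}$. Following Messenger and Bortz [12], we refine the measurement grid while holding the $N$ rows fixed.

**Assumption C.** The quantities $N,q,K,\xi^*$ are fixed. As $n\to\infty$, the data $(y_n,\Phi_n)$ satisfy $\Phi_n\to\Phi$ in probability, with $\Phi$ deterministic and of full column rank. Also $\sqrt n\,(y_n-\Phi_n\xi^*)$ converges in law to $g\sim\mathcal N(0,\Sigma)$, and $N_{\rm eff}:=\operatorname{tr}\Sigma/\|\Sigma\|>K$, where $\|\Sigma\|$ is the spectral norm.

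Compute $a_T$ and $w_j$ from the limit $\Phi$, and put

$$a=\min_ja_j>1,\qquad h=\max_j\frac{w_j^\top\Sigma w_j}{\operatorname{tr}\Sigma}.$$

**Theorem 2.** *Suppose that Assumption C holds.*

*(i) Let $0<\rho<\sqrt{1-a^{-2}}$. There is $\lambda_0=C(a,\rho)N/\log N$ such that*

$$\liminf_{n\to\infty}\Pr\big(\hat S_{\rm tuned}=S^*\text{ and }\hat S_\lambda=S^*\text{ for all }\lambda\ge\lambda_0\big)\ge1-q^K\exp\Big(-\tfrac18\big(\rho\sqrt{N_{\rm eff}-K}-\sqrt K\big)_+^2\Big).$$

*(ii) If $2N\log a>K\log N$ and $h>0$, then for every $\lambda\ge0$,*

$$\limsup_{n\to\infty}\Pr(\hat S_\lambda=S^*)\le2\left(\frac{(1+\lambda\max_ja_j)\log N}{Nh}\right)^{1/3}.$$

*Proof.* We discard events whose probability tends to zero as $n\to\infty$. We have $\hat\sigma_T\to0$ for $T\supseteq S^*$, while every other $\hat\sigma_S$ has a positive limit. Hence $S_k=S^*$, all larger models contain $S^*$, and $\mathrm{BIC}(S^*)\to-\infty$.

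By Lemma 1, $\theta_T\to1$ and $b_T\to\|\xi^*\|_1$ for $T\supseteq S^*$. Thus $\mathrm{CV}_*\to0$, and both (7) and the second identity in (5) hold with $a_T'\to a_T$. For a smaller model, $\mathrm{CV}_S\ge\theta_S\hat\sigma_S/\|y_n\|$ stays bounded away from zero. Smaller models therefore lose to $S^*$ at every weight.

Since $\operatorname{rank}\Sigma>K$, almost surely $(I-P_T)g\ne0$ for all $|T|\le K$. So the $X_T$ converge jointly in law to their values computed from $(g,\Phi)$.

(i) Put $x_0=-\frac12\log(1-\rho^2)$ and $\delta=(ae^{-x_0}-1)/2>0$. Suppose that all $X_T<x_0$. Then $\mathrm{CV}_T/\mathrm{CV}_*>1+\delta$, so $\mathrm U_*=1$, and (7) is positive for

$$\lambda\ge\lambda_0:=\frac{2Nx_0}{\delta\log N}.$$

Moreover, $\lambda_{\max}\ge-\mathrm{BIC}(S^*)/\log N\to\infty$, so the tuning starts at $S^*$. Any other model it proposes is larger and changes the BIC by at most $2Nx_0+K\log N$. Since $|\mathrm{BIC}(S^*)|\to\infty$, the proposal is refused.

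In the limit, $X_T<x_0$ means $\|(P_T-P_*)g\|<\rho\|(I-P_*)g\|$. Scale $g$ so that $\|\Sigma\|=1$. Both norms are then $1$-Lipschitz functions of a standard Gaussian vector. The first has mean below $\sqrt K$. The second has second moment at least $N_{\rm eff}-k$ and variance at most $1$, so its mean is at least $\sqrt{N_{\rm eff}-K}$.

Let $t=\frac12(\rho\sqrt{N_{\rm eff}-K}-\sqrt K)$, which we may assume positive. Outside an event of probability at most $q^Ke^{-t^2/2}$, every $T$ satisfies

$$\|(P_T-P_*)g\|<\sqrt K+t\le\rho\big(\sqrt{N_{\rm eff}-K}-t\big)\le\rho\|(I-P_*)g\|.$$

The portmanteau theorem completes (i).

(ii) Suppose that $\hat S_\lambda=S^*$. A larger model with $\mathrm{CV}_T<\mathrm{CV}_*$ would have $X_T>\log a-o_P(1)$, making (7) negative. Hence $\mathrm U_*=1$. Applying (7) to $S_{k+1}$ gives

$$2N\max_jX_j\le p:=(1+\lambda\max_ja_j)\log N.$$

Choose $j$ attaining $h$. By the portmanteau theorem, the upper limit in (ii) is at most $\Pr\big((w_j^\top g)^2\le p\|g\|^2/N\big)$.

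Put $t=(Nh/p)^{1/3}$. Markov's inequality gives $\Pr(\|g\|^2>t\operatorname{tr}\Sigma)\le1/t$. Since $w_j^\top g$ is Gaussian with variance $h\operatorname{tr}\Sigma$,

$$\Pr\big((w_j^\top g)^2\le tp\operatorname{tr}\Sigma/N\big)\le\sqrt{tp/(Nh)}=1/t.$$

Adding the two bounds proves (ii). ∎

We now verify the hypotheses for actual PDE data. Let $u$ be smooth on $D=[0,1]^2$ and satisfy

$$\partial_tu=\sum_d\beta_d\,\partial_x^du+\beta\,\partial_x(u^2),\qquad\beta\ne0, \tag{12}$$

where the sum is finite. This includes the Burgers, Korteweg–de Vries and Kuramoto–Sivashinsky equations. We observe $\tilde u=u+\kappa Z$ at the midpoints of a uniform $\sqrt n\times\sqrt n$ grid. The values of $Z$ are independent standard Gaussians, and the noise level $\kappa>0$ is arbitrary.

The library has terms $\partial_x^{d_j}(u^{\ell_j})$, which include those of (12). For identifiability, assume that the functions $f_j=\partial_x^{d_j}\mathbb E(u+\kappa Z)^{\ell_j}$ are linearly independent on $D$.

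Fix $\omega\in C_c^\infty((-1,1)^2)$ with integral $1$, and set $\omega_\zeta=H^{-2}\omega((\cdot-\zeta)/H)$. Fix centres $\zeta_1,\zeta_2,\dots$ equidistributed in $D_H=[H,1-H]^2$. With $\langle\cdot,\cdot\rangle_n$ denoting the grid average of a product, the weak-form data are

$$(y_n)_i=-\langle\partial_t\omega_{\zeta_i},\tilde u\rangle_n,\qquad(\Phi_n)_{ij}=(-1)^{d_j}\langle\partial_x^{d_j}\omega_{\zeta_i},\tilde u^{\ell_j}\rangle_n.$$

**Corollary 3.** *There are $c,H_0>0$, depending on the setting above but not on $H$, such that for every $H<H_0$,*

$$\limsup_{N\to\infty}\limsup_{n\to\infty}\Pr(\hat S_{\rm tuned}\ne S^*)\le e^{-c/H^2}.$$

*In contrast, for every deterministic $\lambda_N=o(N/\log N)$,*

$$\lim_{N\to\infty}\limsup_{n\to\infty}\Pr(\hat S_{\lambda_N}=S^*)=0.$$

*Proof.* Constants $c,C$ do not depend on $H$ or $N$.

*The library.* By the law of large numbers and integration by parts, $(\Phi_n)_{ij}\to f_j^H(\zeta_i)$, where $f_j^H(\zeta)=\int\omega_\zeta f_j$. As $N\to\infty$, $\Phi^\top\Phi/N$ tends to the Gram matrix of the $f_j^H$ under the uniform law on $D_H$. As $H\to0$, this tends to the positive definite Gram matrix of the $f_j$. For small $H$ and large $N$, $\Phi$ therefore has full rank, and Lemma 1 gives $1+c\le a_j\le C$.

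*The residual.* Put $M=-\partial_t-\sum_d(-1)^d\beta_d\partial_x^d$. With $\psi=\omega_{\zeta_i}$, the $i$th entry of $y_n-\Phi_n\xi^*$ is

$$\Big[\langle M\psi,u\rangle_n+\beta\langle\partial_x\psi,u^2+\kappa^2\rangle_n\Big]+\kappa\langle(M+2\beta u\partial_x)\psi,Z\rangle_n+\beta\kappa^2\langle\partial_x\psi,Z^2-1\rangle_n.$$

The bracket is the midpoint rule for an integral that vanishes, by (12) and $\int\partial_x\psi=0$. It is therefore $O(1/n)$. This cancellation of the quadratic bias is also used in [12].

Since $Z$ and $Z^2-1$ are uncorrelated, the Lindeberg central limit theorem gives the Gaussian limit in Assumption C, with

$$v^\top\Sigma v=Q\Big(\sum_iv_i\omega_{\zeta_i}\Big),\qquad Q(\psi)=\kappa^2\|(M+2\beta u\partial_x)\psi\|_{L^2}^2+2\beta^2\kappa^4\|\partial_x\psi\|_{L^2}^2.$$

*Success of the tuned UBIC.* Because $u$ is bounded, $Q(\psi)\asymp\|M\psi\|_{L^2}^2+\|\partial_x\psi\|_{L^2}^2$. The right side is translation invariant, so the diagonal entries of $\Sigma$ are comparable to one another.

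An entry of $\Sigma$ vanishes when the two supports are disjoint. By equidistribution, each row has at most $CH^2N$ nonzero entries for large $N$. Hence $\|\Sigma\|\le CH^2N\max_i\Sigma_{ii}$, and $N_{\rm eff}\ge c/H^2$. Theorem 2(i), with $\rho$ independent of $H$, gives the first claim.

*Failure of small weights.* Fix $H$ and $j\notin S^*$. Under the uniform law on $D_H$, let $w$ be the normalized residual of $f_j^H$ after projection onto the span of $\{f_l^H:l\in S^*\}$. Convergence of the Gram matrices gives $\max_i|\sqrt N(w_j)_i-w(\zeta_i)|\to0$. By equidistribution and dominated convergence,

$$\frac{w_j^\top\Sigma w_j}{N}\to Q(\psi),\qquad\psi=\frac1{|D_H|}\int_{D_H}w(\zeta)\,\omega_\zeta\,d\zeta.$$

The function $\psi$ is a convolution of two nonzero compactly supported functions. Their Fourier transforms are entire, so $\psi\ne0$. Compact support then forces $\partial_x\psi\ne0$, and hence $Q(\psi)>0$.

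Since $\operatorname{tr}\Sigma/N$ is bounded for fixed $H$, we obtain $\liminf_Nh>0$. Theorem 2(ii) gives the second claim. ∎

For these data, a weight of order $N/\log N$ is necessary by Corollary 3 and sufficient for high-probability recovery by Theorem 2(i). The BIC and the unit-weight criterion of [3] both fail, while the tuning rule of [2] selects the true equation with high probability.

Two limits on scope remain. Corollary 3 concerns an iterated limit and data that have not been denoised; it complements the consistency theorem of [12], which concerns thresholding rather than information criteria. Theorem 1 does not identify the exact error exponent when $\sigma$ is fixed and $\lambda$ is of order $N/\log N$ or larger.
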